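# The Dimension-Free Complexity of the Smooth Quasiconvex Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a system of $m$ quasiconvex inequalities $f_i(x)\le 0$ in $\mathbb R^n$ that has a solution within distance $R$ of a given point, and we seek a point that violates no inequality by more than $\varepsilon$. The known subgradient projections algorithms may need order $\varepsilon^{-2}$ steps, even for smooth functions. For functions with $L$-Lipschitz gradients we give a Fejér-monotone algorithm that makes $O(1+LR^2/\varepsilon)$ calls to an oracle returning the values, gradients and level-set normals of all the functions. The bound does not depend on $m$, on $n$ or on the size of the gradients, and it needs no Slater condition or error bound. In high dimension it is optimal, also among randomized algorithms. This algorithm solves two convex subproblems per step. If the functions are also $G$-Lipschitz, a second algorithm needs $O(m+m(LR^2+GR\sqrt{\log 2m})/\varepsilon)$ evaluations of single functions and normals, and $O(n)$ times as many arithmetic operations. It is given only $\varepsilon$ and $R$, and it terminates even if the functions are merely continuous and quasiconvex. The results extend to Hölder continuous gradients.

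## 1 Introduction

This paper concerns the work needed to solve, approximately, a system of smooth quasiconvex inequalities. Given continuous quasiconvex functions $f_1,\dots,f_m$ on $\mathbb R^n$, the *quasiconvex feasibility problem* (QFP) asks for a point of

$$D=\{x\in\mathbb R^n\mid f_i(x)\le 0,\ i=1,\dots,m\}. \tag{1}$$

We assume that $D$ has a point within distance $R>0$ of a starting point $x^0$. We call $x$ an *$\varepsilon$-solution* if $f_i(x)\le\varepsilon$ for all $i$.

Goffin, Luo and Ye [6] introduced the QFP for differentiable functions and solved it by cutting planes. The bounds for cutting plane methods grow with the dimension, see also [15]. Censor and Segal [2] developed sequential and parallel subgradient projections algorithms for functions that satisfy a Hölder condition of degree at most one. For $G$-Lipschitz functions their estimates give an $\varepsilon$-solution in $O(G^2R^2/\varepsilon^2)$ steps, in any dimension. The same bound follows by applying the methods of Nesterov [18] or Kiwiel [10] to $\max_i f_i$. Hu, Li, Yu and Yip [9] studied further controls, and obtained faster rates under an error bound.

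It is natural to ask what smoothness adds. For convex functions with $L$-Lipschitz gradients the answer is classical. Order $\sqrt{LR^2/\varepsilon}$ steps suffice if a quadratic program is solved at each step [19, Section 2.3], and order $1/\varepsilon$ inexpensive steps suffice otherwise [16]. Both results use the fact that the linearizations of a convex function lie below it. Quasiconvex functions lack this property, and their weighted sums need not be quasiconvex.

For a single smooth quasiconvex function minimized over $\mathbb R^n$, normalized gradient descent needs $O(1/\varepsilon)$ steps, because the gradient vanishes at the solution; see [18], Konnov [12], and Hazan, Levy and Shalev-Shwartz [8]. Nesterov [20] modified the normalized stepsize so that the smoothness of one objective can also be exploited on a simple constraint set. In a system of inequalities the gradients need not vanish at a solution, and each constraint is known only through an oracle. To our knowledge, no dimension-free bound better than $\varepsilon^{-2}$ was available for such systems without further assumptions.

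Our results, stated here for $L$-Lipschitz gradients, are as follows. The oracles are specified in Definition 2.

1. An $\varepsilon$-solution can be found with $O(1+LR^2/\varepsilon)$ simultaneous evaluations of the constraints, however many there are (Theorem 7). The algorithm is given $L$ and solves two convex subproblems per step. It is Fejér-monotone and has free relaxation parameters.
2. If the functions are also $G$-Lipschitz, then the total arithmetic work drops from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$ (Theorem 16). The bound is that of the mirror-prox method [16] for convex inequalities. This algorithm is given $\varepsilon$ and $R$, but no Lipschitz or Hölder constants. Continuity and quasiconvexity suffice for its termination.
3. In high dimension, order $LR^2/\varepsilon$ evaluations are necessary, even for one inequality (Theorem 17).

Thus the dimension-free oracle complexity of the smooth QFP is the square of that of the smooth convex problem. In the Lipschitz class the two complexities are of the same order.

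Section 2 contains the definitions and the two-point inequality on which both algorithms rest. Sections 3 and 4 treat the two algorithms, and Section 5 gives the lower bound.

## 2 Background and Preliminaries

We write $\langle x,y\rangle$ and $\|x\|$ for the Euclidean inner product and norm, $B(x,r)$ for a closed ball, and $a^+=\max\{a,0\}$. The level sets of $f$ are $lev_f(a)=\{x\mid f(x)\le a\}$, and $f$ is *quasiconvex* if all of them are convex. The projection $P_C(z)$ onto a nonempty closed convex set $C$ satisfies, for all $x\in C$,

$$\langle z-P_C(z),x-P_C(z)\rangle\le0,\qquad \|z-x\|^2\ge\|z-P_C(z)\|^2+\|x-P_C(z)\|^2. \tag{2}$$

We count $\mathbb R^n$ among the closed half-spaces. A sequence is *Fejér-monotone* with respect to $D$ if its distance to each point of $D$ is nonincreasing.

### 2.1 Subgradients, oracles and Hölder conditions

**Definition 1 (Star-subgradient)** *A vector $t\ne0$ is a star-subgradient of $f$ at $y$ if*

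$$f(x)<f(y)\ \Longrightarrow\ \langle t,x-y\rangle\le0. \tag{3}$$

By separation, a continuous quasiconvex function has a unit star-subgradient at every point, see [2, Section 2]. If it is differentiable at $y$ and $\nabla f(y)\neq0$, then $\nabla f(y)/\|\nabla f(y)\|$ is the only one.

**Definition 2 (Oracles)** *A* full call *at $x$ returns $f_i(x)$, $\nabla f_i(x)$ and a unit star-subgradient of $f_i$ at $x$, for all $i$. A* single call *at $(i,x)$ returns $f_i(x)$ and a unit star-subgradient of $f_i$ at $x$.*

In a full call the star-subgradient adds information only where the gradient vanishes. A single call does not require differentiability.

**Definition 3 (Hölder conditions)** *A function $f$ satisfies the* Hölder condition *with constant $G$ and degree $\gamma\in(0,1]$ if*

$$|f(x)-f(y)|\le G\|x-y\|^\gamma\quad\text{for all }x,y. \tag{4}$$

*It is* smooth *with constant $L>0$ and degree $\beta\in(1,2]$ if it is differentiable and*

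$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^{\beta-1}\quad\text{for all }x,y. \tag{5}$$

*It satisfies the* symmetric Hölder condition at $z$ *with constant $L>0$ and degree $\beta>0$ if*

$$\min\{f(z+v),f(z-v)\}\le f(z)+L\|v\|^\beta\quad\text{for all }v. \tag{6}$$

Integrating (5) gives

$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le L\|y-x\|^\beta. \tag{7}$$

One of the numbers $\pm\langle\nabla f(z),v\rangle$ is nonpositive. Hence (5) implies (6) at every $z$, however large $\nabla f(z)$ is.

### 2.2 A two-point version of Konnov's inequality

The analysis in [2] rests on an inequality of Konnov [12, Proposition 2.1]. In geometric terms, if $B(z,h)\subseteq lev_f(a)$ and $f(y)>a$, then every unit star-subgradient $t$ at $y$ satisfies $\langle t,y-z\rangle\ge h$. When $f(z)=0$ and $\nabla f(z)\ne0$, the largest ball about $z$ in $lev_f(\varepsilon)$ has radius of order $\varepsilon$ only. This is the source of the bound $\varepsilon^{-2}$. We use a weaker property, which holds with a much larger radius.

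**Definition 4 (Wide set)** *A convex set $C$ is* $h$-wide *at $z\in C$ if, for every unit vector $u$, at least one of the points $z+hu$ and $z-hu$ belongs to $C$.*

If $f$ is quasiconvex, $f(z)\le0$ and (6) holds, then $lev_f(a)$ is $h$-wide at $z$ whenever $Lh^\beta\le a$. One cut may pass very near such a point $z$. Two cuts with different normals cannot both do so.

**Lemma 5** *Let $lev_f(a)$ be $h$-wide at $z$, and let $f(y)>a$ and $f(y')>a$. Let $t$ and $t'$ be unit star-subgradients of $f$ at $y$ and $y'$, respectively. Then both terms on the left-hand side of*

$$\langle t,y-z\rangle+\langle t',y'-z\rangle\ \ge\ \frac h2\,\|t-t'\| \tag{8}$$

*are nonnegative, and (8) holds.*

**Proof.** Nonnegativity follows from (3) with $x=z$. If $t\ne t'$, put $u=(t-t')/\|t-t'\|$. Since $t$ and $t'$ are unit vectors,
$$\langle t,u\rangle=-\langle t',u\rangle=\tfrac12\|t-t'\|.$$
If $z+hu\in lev_f(a)$, then (3) gives $\langle t,y-z\rangle\ge h\langle t,u\rangle$. If $z-hu\in lev_f(a)$, it gives $\langle t',y'-z\rangle\ge-h\langle t',u\rangle$. ■

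The right-hand side of (8) is a norm of $t-t'$. The inequality can therefore be summed over different constraints with arbitrary nonnegative weights, although the functions themselves cannot usefully be summed.

## 3 An algorithm with an optimal number of oracle calls

In this section all $f_i$ satisfy (5). We denote the linearization of $f_i$ at $x$ by
$$\ell_i^x(v)=f_i(x)+\langle\nabla f_i(x),v-x\rangle .$$
It need not lie below $f_i$, and we use it only to choose trial points and weights. The cut comes from Lemma 5.

**Algorithm 6**

**Initialization:** Take the starting point $x^0$, and put $h=(\varepsilon/(2L))^{1/\beta}$ and $r=h/6$.

**Iterative step:** Let $B=B(x^k,r)$.

(a) Find a minimizer $y$ of $\max_i\ell_i^{x^k}$ over $B$. If $y$ is an $\varepsilon$-solution, stop. Otherwise let $I$ be the set of indices that attain this maximum at $y$. For $i\in I$ let $t^i$ be a unit star-subgradient of $f_i$ at $y$.

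(b) If $\nabla f_j(y)=0$ for some $j\in I$, put $J=\{j\}$, $\mu_j=1$ and $y'=x^k-rt^j$.

Otherwise find a minimizer $y'$ of $\max_{i\in I}\ell_i^y$ over $B$. The optimality condition provides a nonempty set $J\subseteq I$ of indices that attain the maximum at $y'$, and multipliers $\nu_i>0$, such that $y'$ minimizes $\langle\sum_{i\in J}\nu_i\nabla f_i(y),\cdot\rangle$ over $B$. Put $\mu_i=\nu_i\|\nabla f_i(y)\|$.

(c) For $i\in J$ let $t'^i$ be a unit star-subgradient of $f_i$ at $y'$, and put

$$e^k=\sum_{i\in J}\mu_i(t^i+2t'^i),\qquad x^{k+1}=x^k-\lambda_k\,\frac r3\,\frac{e^k}{\|e^k\|}. \tag{9}$$

**Relaxation parameters:** Any $\lambda_k\in[\theta,2-\theta]$ may be used, where $\theta\in(0,1]$ is fixed.

Each iterative step makes at most three full calls, at $x^k$, $y$ and $y'$.

**Theorem 7** *Assume that (i) the functions $f_i$ are quasiconvex on $\mathbb R^n$, (ii) $D\cap B(x^0,R)\ne\emptyset$, and (iii) every $f_i$ is smooth with constant $L$ and degree $\beta\in(1,2]$.*

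*Then Algorithm 6 is well defined, and its iterates are Fejér-monotone with respect to $D$. It stops with an $\varepsilon$-solution after at most*

$$\frac{324}{\theta(2-\theta)}\left(\frac{2L}{\varepsilon}\right)^{2/\beta}R^2 \tag{10}$$

*updates (9).*

**Proof.** Fix $x^*\in D$ and an iteration at which the algorithm does not stop. We establish three claims.

Step 1: $f_i(y)>\varepsilon/2$ and $f_i(y')>\varepsilon/2$ for all $i\in J$.

Step 2: $e^k\ne0$ and $\langle e^k,x^k-x^*\rangle\ge(r/3)\|e^k\|$.

Step 3: The squared distance to $x^*$ decreases by a fixed amount.

**Step 1:** We have $Lh^\beta=\varepsilon/2$ and $\beta>1$. So (7) gives, on $B$,

$$|f_i-\ell_i^{x^k}|\le Lr^\beta\le\frac{\varepsilon}{12},\qquad |f_i-\ell_i^y|\le L(2r)^\beta\le\frac\varepsilon6. \tag{11}$$

Since $y$ is not an $\varepsilon$-solution, the common value of $\ell_i^{x^k}(y)$, $i\in I$, exceeds $11\varepsilon/12$. Hence $f_i(y)>5\varepsilon/6$ for $i\in I$.

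The convex function $\max_{i\in I}\ell_i^{x^k}$ coincides with $\max_i\ell_i^{x^k}$ near $y$. So $y$ is a local, and therefore a global, minimizer of it over $B$. By (11),

$$\max_{i\in I}f_i(v)>5\varepsilon/6\quad\text{for all }v\in B. \tag{12}$$

In the first case of (b), $\ell_j^y$ is constant, and $f_j(y')\ge f_j(y)-\varepsilon/6>\varepsilon/2$. In the second case, (11) and (12) give $\max_{i\in I}\ell_i^y(y')>2\varepsilon/3$. Every $i\in J$ attains this maximum, so $f_i(y')>\varepsilon/2$.

**Step 2:** Put $w=\sum_{i\in J}\mu_it^i$ and $w'=\sum_{i\in J}\mu_it'^i$. The point $x^*$ is interior to $lev_{f_i}(\varepsilon/2)$. By Step 1 and (3), $\langle t^i,y-x^*\rangle>0$ for $i\in J$. All $\mu_i$ are positive, so $w\ne0$.

Each set $lev_{f_i}(\varepsilon/2)$ is $h$-wide at $x^*$. Apply Lemma 5 to $f_i$, double the nonnegative second term, multiply by $\mu_i$ and sum over $J$. Since $h/2=3r$, the triangle inequality yields

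$$\langle w,y-x^*\rangle+2\langle w',y'-x^*\rangle\ge3r\|w-w'\|. \tag{13}$$

In both cases of (b), $y'$ minimizes $\langle w,\cdot\rangle$ over $B$, that is, $\langle w,x^k-y'\rangle=r\|w\|$. As $y,y'\in B$, we have

$$\langle w,x^k-y\rangle\ge-r\|w\|,\qquad 2\langle w',x^k-y'\rangle\ge2r\|w\|-2r\|w-w'\|.$$

Adding these two inequalities to (13) gives

$$\langle e^k,x^k-x^*\rangle\ge r\big(\|w\|+\|w-w'\|\big)>0.$$

Finally, $e^k=3w+2(w'-w)$, so $\|e^k\|\le3(\|w\|+\|w-w'\|)$.

**Step 3:** By (9) and Step 2,

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\lambda_k(2-\lambda_k)\frac{r^2}9\le\|x^k-x^*\|^2-\theta(2-\theta)\frac{h^2}{324}.$$

This proves Fejér-monotonicity. Taking $x^*\in B(x^0,R)$ and summing over $k$ gives (10). ■

**Corollary 8** *Under the assumptions of Theorem 7, suppose that each time Algorithm 6 stops, $\varepsilon$ is halved and the algorithm is resumed from the current iterate. Then the iterates converge to a point of $D$.*

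**Proof.** The whole sequence is Fejér-monotone with respect to $D$, hence bounded. At each stop the current iterate is within distance $r$ of an $\varepsilon$-solution, and both $r$ and $\varepsilon$ tend to zero. Some cluster point therefore lies in $D$, and Fejér-monotonicity forces convergence to it. ■

**Corollary 9** *Let $f_0,f_1,\dots,f_m$ be quasiconvex and satisfy (5). Suppose that $f_0$ attains its minimum $f^*$ over $D$ at a point of $B(x^0,R)$. Let $R$ and an interval of length $\Delta\ge\varepsilon$ containing $f^*$ be given. Then*
$$O\big((1+(L/\varepsilon)^{2/\beta}R^2)\log(2\Delta/\varepsilon)\big)$$
*full calls suffice to find an $\varepsilon$-solution $x$ of (1) with $f_0(x)\le f^*+2\varepsilon$.*

**Proof.** For a trial value $c$, add the inequality $f_0-c\le0$ and run Algorithm 6 with $\lambda_k=1$. Declare failure if $e^k=0$ or if the bound (10) is exceeded. By Theorem 7, failure implies $c<f^*$. Bisection yields numbers $c_1\le f^*$ and $c_2\le c_1+\varepsilon$ such that the run with $c_2$ succeeds. Its output has the required properties. ■

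Step 2 shows that (9) is a relaxed projection onto a half-space containing $D$, as in the scheme of Eremin [5] used in [2, Section 4]. Building such a half-space from trial points is the idea of extragradient and combined relaxation methods [13, 11]. What Lemma 5 adds is a cut of depth proportional to $(\varepsilon/L)^{1/\beta}$, with no continuity required of the normals.

The algorithms of [2] do not gain from smoothness in this way. Consider the two affine functions $\pm x_2\cos\omega+(1-x_1)\sin\omega$ in the plane, with $\omega=10\varepsilon$ small and $x^0=0$. With Lipschitz constants and relaxation parameters equal to one, Algorithm 13 of [2] projects alternately onto two lines through $(1,0)$. After the first step the distance to that point shrinks by the factor $\cos2\omega$ per step, and the violation is $\sin 2\omega$ times this distance. So order $\varepsilon^{-2}$ steps are needed.

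## 4 An algorithm with inexpensive steps that needs no Hölder constants

Theorem 7 counts oracle calls but not the cost of the two subproblems. We now obtain the same order in $\varepsilon$ for the total work, using single calls only.

An inner procedure replaces the projection onto $lev_{f_i}(\varepsilon)$ by two objects: a point of that level set, and a half-space containing a solution. An outer iteration combines the results for all $i$. One run of the procedure may be long, but we show that the average length is bounded by a constant.

The procedure aggregates half-spaces in the manner of Haugazeau's method, see [1]. The outer iteration is a primal-dual extragradient scheme [16, 3] with correction vectors like those of Dykstra [4]. Counting inner and outer work separately is familiar from Lan's gradient sliding [14].

### 4.1 A substitute for the projection

Fix a continuous quasiconvex function $f$ and a number $h>0$. Put $C=lev_f(\varepsilon)$ and $\eta=h/12$.

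**Definition 10 (Acceptable pair)** *A pair $(y,H)$, where $y\in C$ and $H$ is a closed half-space, is* acceptable *for $z$ if*

$$\|z-y\|^2+\tfrac14\|P_H(z)-y\|^2\le\|z-P_H(z)\|^2+h^2. \tag{14}$$

The half-space is not required to contain $C$, or even $y$.

**Procedure 11**

**Initialization:** The input is a point $z$, a closed half-space $H_0$ and, optionally, a point $\tilde y\in C$.

**Iterative step:** Given $H_j$, put $p^j=P_{H_j}(z)$ and $\rho_j=\|z-p^j\|$. Let $u$ be a unit vector with $z-p^j=\rho_ju$.

(a) If $\tilde y$ is given and $(\tilde y,H_j)$ is acceptable for $z$, return this pair.

(b) Put $y=z-(\rho_j^2+\eta^2)^{1/2}u$. If $f(y)\le\varepsilon$, return $(y,H_j)$. Otherwise let $t$ be a unit star-subgradient at $y$.

(c) Put $w=t-\langle t,u\rangle^+u$ and $y'=y-\frac h3w/\|w\|$, with $y'=y$ if $w=0$. If $f(y')\le\varepsilon$, return $(y',H_j)$. Otherwise let $t'$ be a unit star-subgradient at $y'$.

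(d) Let $p^{j+1}$ be the projection of $z$ onto $H_0\cap H_j\cap\Omega$, where

$$\Omega=\{x\mid\langle t,y-x\rangle+\langle t',y'-x\rangle\ge\tfrac h2\|t-t'\|\}.$$

Put $H_{j+1}=\{x\mid\langle z-p^{j+1},x-p^{j+1}\rangle\le0\}$.

Note that $P_{H_{j+1}}(z)=p^{j+1}$, so the notation is consistent. Each iterative step makes at most two single calls. It takes $O(n)$ operations, because the projection in (d) involves only three linear inequalities.

**Lemma 12** *Let $C$ be $h$-wide at $x^*$, and let $x^*\in H_0$. Then Procedure 11 returns a pair $(y,H)$ that is acceptable for $z$ and has $x^*\in H$. It makes at most*

$$2+288\,\|z-x^*\|^2/h^2 \tag{15}$$

*single calls. If $(\tilde y,H_0)$ is acceptable for some point $\tilde z$, then it makes at most*

$$2+864\,\big(\|P_{H_0}(\tilde z)-\tilde y\|+\|z-\tilde z\|\big)^2/h^2 \tag{16}$$

*single calls.*

**Proof.** **Step 1: Validity of the output.** Lemma 5 gives $x^*\in\Omega$. By induction and (2), the intersection in (d) is nonempty and $x^*\in H_j$ for all $j$.

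The vector $w$ satisfies $\langle u,w\rangle\le0$ and $\langle t,w\rangle=\|w\|^2$. Also $\|y-p^j\|=(\rho_j^2+\eta^2)^{1/2}-\rho_j\le\eta$. Hence both $v=y$ and $v=y'$ satisfy

$$\|z-v\|^2\le\rho_j^2+\eta^2+h^2/9,\qquad\|p^j-v\|\le\eta+h/3.$$

These bounds imply (14), so every returned pair is acceptable.

**Step 2: Progress.** We show that, whenever (d) is reached,

$$\rho_{j+1}^2\ge\rho_j^2+\eta^2. \tag{17}$$

Put $A=2\|w\|+\|t-t'\|$. We have $\langle t',y-y'\rangle\ge\frac h3\|w\|-\frac h3\|t-t'\|$. Since $p^{j+1}\in\Omega$,

$$\langle t+t',y-p^{j+1}\rangle\ge\frac h2\|t-t'\|+\langle t',y-y'\rangle\ge\frac h6A. \tag{18}$$

If $\langle u,y-p^{j+1}\rangle\ge0$, then $\langle u,z-p^{j+1}\rangle\ge(\rho_j^2+\eta^2)^{1/2}$, and (17) follows.

Suppose instead that $\langle u,y-p^{j+1}\rangle<0$. Then $A>0$, since $A=0$ would give $t=t'=u$ and contradict (18). Write
$$t+t'=2\langle t,u\rangle^+u+(2w+t'-t).$$
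The vector in parentheses has norm at most $A$, so (18) gives $\|y-p^{j+1}\|\ge h/6=2\eta$. Therefore $\|p^{j+1}-p^j\|\ge\eta$. Since $p^{j+1}\in H_j$, inequality (17) follows from (2).

Consequently $j\eta^2\le\rho_j^2\le\|z-x^*\|^2$ for every step $j$ that is started. This proves termination and (15).

**Step 3: The warm start.** Put $\zeta=P_{H_0}(\tilde z)-\tilde y$, $\Delta=z-\tilde z$ and $b=\|\zeta\|+\|\Delta\|$. The squared distance to $H_0$ is convex, with gradient $2(\tilde z-P_{H_0}(\tilde z))$ at $\tilde z$. Hence

$$\rho_0^2\ge\|\tilde z-P_{H_0}(\tilde z)\|^2+2\langle\tilde z-P_{H_0}(\tilde z),\Delta\rangle.$$

Expanding $\|z-\tilde y\|^2$ and using (14) at $\tilde z$, we get

$$\|z-\tilde y\|^2-\rho_0^2-h^2\le2\langle\zeta,\Delta\rangle+\|\Delta\|^2\le b^2. \tag{19}$$

Projections are nonexpansive, so $\|p^0-\tilde y\|\le b$. Since $p^j\in H_0$, (2) gives $\|p^j-p^0\|^2\le\rho_j^2-\rho_0^2$. If step $j$ goes beyond (a), then (14) fails for $(\tilde y,H_j)$. With (19) this gives

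$$\rho_j^2-\rho_0^2<b^2+\tfrac14\|p^j-\tilde y\|^2\le b^2+\tfrac12(\rho_j^2-\rho_0^2)+\tfrac12b^2.$$

By (17), $j\eta^2\le3b^2$, which proves (16). ■

### 4.2 The outer iteration

Let $q=2\log_2(2m)$, so that $q\ge2$ and $m^{2/q}\le2$. For $s=(s_1,\dots,s_m)\in(\mathbb R^n)^m$ define

$$\|s\|_q=\Big(\sum_i\|s_i\|^q\Big)^{1/q},\qquad\Psi(s)=\frac1{2m}\sum_i\|s_i\|^2+\frac1{2q}\|s\|_q^2.$$

The first term of $\Psi$ will control the number of calls, and the second the largest violation. The function $\Psi$ is convex and differentiable. Its gradient with respect to $s_i$ is $\alpha_i(s)s_i$, where

$$\alpha_i(s)=\frac1m+\frac1q\left(\frac{\|s_i\|}{\|s\|_q}\right)^{q-2}>0,$$

the second summand being omitted when $s_i=0$. Put

$$W(s)=\sum_i\alpha_i(s)s_i,\qquad V(s,a)=\Psi(s)-\Psi(a)-\sum_i\alpha_i(a)\langle a_i,s_i-a_i\rangle.$$

Thus $V$ is the Bregman distance of $\Psi$. The following estimates are standard.

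**Lemma 13** *For all $s$ and $a$,*

$$V(s,a)\ge\frac1{2m}\sum_i\|s_i-a_i\|^2\qquad\text{and}\qquad V(s,a)\ge\frac16\|W(s)-W(a)\|^2.$$

**Proof.** The first inequality holds because the second term of $\Psi$ is convex.

At $s\ne0$, the second derivative of $\frac12\|\cdot\|_q^2$ in a direction $v$ is at most
$$(q-1)\|s\|_q^{2-q}\sum_i\|s_i\|^{q-2}\|v_i\|^2\le(q-1)\|v\|_q^2,$$
by the chain rule and Hölder's inequality. For $v=(c,\dots,c)$ we have $\|v\|_q^2\le2\|c\|^2$, so $V(s+v,s)\le\frac32\|c\|^2$ for every $s$. Therefore

$$0\le V(s+v,a)\le V(s,a)+\langle W(s)-W(a),c\rangle+\tfrac32\|c\|^2.$$

Now take $c=(W(a)-W(s))/3$. ■

**Algorithm 14**

**Initialization:** Take the starting point $x^0$ and an integer $N\ge1$. Put $h=R/\sqrt N$ and $s^0=0$.

**Iterative step:** For $k=0,\dots,N-1$ put

$$\hat x^k=x^k-\tfrac16W(s^k),\qquad z_i^k=\hat x^k+s_i^k.$$

For each $i$ apply Procedure 11 to $f_i$ and $z_i^k$, and call the result $(y_i^k,H_i^k)$. For $k=0$ use $H_0=\mathbb R^n$ and no $\tilde y$. For $k\ge1$ use $H_0=H_i^{k-1}$ and $\tilde y=y_i^{k-1}$. Then put

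$$a_i^k=z_i^k-P_{H_i^k}(z_i^k),\qquad s_i^{k+1}=z_i^k-y_i^k,\qquad x^{k+1}=x^k-\tfrac16W(a^k).$$

**Output:** $\bar x=\frac1N\sum_{k=0}^{N-1}\hat x^k$.

**Theorem 15** *Assume that (i) the functions $f_i$ are continuous and quasiconvex on $\mathbb R^n$, and (ii) there is a point $x^*\in B(x^0,R)$ at which all the sets $C_i=lev_{f_i}(\varepsilon)$ are $(R/\sqrt N)$-wide.*

*Then Algorithm 14 makes at most $c_0mN$ single calls, where $c_0=1.5\cdot10^5$. Its output satisfies $\|\bar x-x^*\|\le3R$ and*

$$\operatorname{dist}(\bar x,C_i)\le\frac{4R\sqrt{\log_2(2m)}}{N},\qquad i=1,\dots,m. \tag{20}$$

**Proof.** By Lemma 12 and induction, each pair $(y_i^k,H_i^k)$ is acceptable for $z_i^k$, and $x^*\in H_i^k$. Put

$$\zeta_i^k=P_{H_i^k}(z_i^k)-y_i^k=s_i^{k+1}-a_i^k,\qquad E_k=3\|x^k-x^*\|^2+\Psi(s^k),$$

$$T_k=\frac1{8m}\sum_i\big(\|\zeta_i^k\|^2+\|a_i^k-s_i^k\|^2\big)+\frac1{24}\|W(a^k)-W(s^k)\|^2+\frac1{12}\|W(s^k)\|^2.$$

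There are three steps.

Step 1: $E_{k+1}+T_k\le E_k+h^2$.

Step 2: The output has the stated properties.

Step 3: The number of calls is at most $c_0mN$.

**Step 1:** Write $s=s^k$ and $a=a^k$. Expanding the square and substituting $x^k=\hat x^k+W(s)/6$ gives

$$3\|x^{k+1}-x^*\|^2=3\|x^k-x^*\|^2-\langle W(a),\hat x^k-x^*\rangle+\frac{\|W(a)-W(s)\|^2-\|W(s)\|^2}{12}. \tag{21}$$

We have $P_{H_i^k}(z_i^k)=\hat x^k+s_i-a_i$ and $x^*\in H_i^k$. So (2) gives $\langle a_i,\hat x^k-x^*\rangle\ge\langle a_i,a_i-s_i\rangle$. Multiplying by $\alpha_i(a)$ and summing,

$$\langle W(a),\hat x^k-x^*\rangle\ge\Psi(a)-\Psi(s)+V(s,a). \tag{22}$$

Acceptability means that $\|s_i^{k+1}\|^2+\frac14\|\zeta_i^k\|^2\le\|a_i\|^2+h^2$. By the triangle inequality in $\ell_{q/2}$, it implies $\|s^{k+1}\|_q^2\le\|a\|_q^2+2h^2$. Hence

$$\Psi(s^{k+1})\le\Psi(a)+h^2-\frac1{8m}\sum_i\|\zeta_i^k\|^2. \tag{23}$$

Combining the two estimates of Lemma 13 with weights $1/4$ and $3/4$ gives

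$$V(s,a)\ge\frac1{8m}\sum_i\|a_i-s_i\|^2+\frac18\|W(a)-W(s)\|^2. \tag{24}$$

The claim follows from (21)–(24). Since $E_0\le3R^2$ and $Nh^2=R^2$, we conclude that

$$E_l+\sum_{k<l}T_k\le4R^2,\qquad l=0,\dots,N. \tag{25}$$

**Step 2:** By (25), both $\|x^k-x^*\|$ and $\|W(s^k)\|/6$ are at most $2R/\sqrt3$ for $k<N$. So $\|\hat x^k-x^*\|\le3R$, and the same holds for $\bar x$.

By quasiconvexity, $\bar y_i=\frac1N\sum_{k<N}y_i^k$ belongs to $C_i$. Summing the identities $s_i^{k+1}-s_i^k=\hat x^k-y_i^k$ gives $\bar x-\bar y_i=s_i^N/N$. Finally, $\|s_i^N\|^2\le2q\Psi(s^N)\le8qR^2$, which gives (20).

**Step 3:** For $0\le k\le N-2$,

$$z_i^{k+1}-z_i^k=\zeta_i^k+(a_i^k-s_i^k)-\tfrac16\big(W(a^k)-W(s^k)\big)-\tfrac16W(s^{k+1}).$$

Put $b_i^k=\|\zeta_i^k\|+\|z_i^{k+1}-z_i^k\|$. Since $32+8+\frac{24}{36}+\frac{12}{36}=41$, the Cauchy–Schwarz inequality gives

$$(b_i^k)^2\le41\left(\frac{\|\zeta_i^k\|^2+\|a_i^k-s_i^k\|^2}8+\frac{\|W(a^k)-W(s^k)\|^2}{24}+\frac{\|W(s^{k+1})\|^2}{12}\right).$$

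Summing and using (25),
$$\sum_{k\le N-2}\sum_i(b_i^k)^2\le41m\sum_{k<N}T_k\le164\,mR^2.$$
Apply (15) at $k=0$ and (16) at the later iterations. Since $R^2/h^2=N$, the total number of calls is at most $(2+288+864\cdot164)\,mN\le c_0mN$. ■

No constant of the functions appears in Algorithm 14, so $N$ can be found by the following *doubling scheme*. Run the algorithm from $x^0$ with $N=1,2,4,\dots$. Abandon a run if it needs more than $c_0mN$ calls or meets an empty intersection in Procedure 11. After a completed run, evaluate all $f_i(\bar x)$, and stop if $\bar x$ is a $2\varepsilon$-solution.

**Theorem 16** *Assume that (i) the functions $f_i$ are continuous and quasiconvex on $\mathbb R^n$, and (ii) there is a point $x^*\in D\cap B(x^0,R)$. Then the doubling scheme stops with a $2\varepsilon$-solution.*

*Assume further that (iii) every $f_i$ satisfies (4), and satisfies (6) at $x^*$. Then the scheme makes*

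$$O\left(m\left[1+\sqrt{\log 2m}\;R\left(\frac G\varepsilon\right)^{1/\gamma}+R^2\left(\frac L\varepsilon\right)^{2/\beta}\right]\right) \tag{26}$$

*single calls. The number of arithmetic operations, with a power counted as one operation, is $O(n)$ times this bound. The implied constants are absolute.*

**Proof.** By continuity, some ball about $x^*$ lies in every $C_i$. So Theorem 15 applies for all large $N$. The functions are uniformly continuous on $B(x^*,4R)$, and (20) shows that $\bar x$ is a $2\varepsilon$-solution when $N$ is large enough.

Under (iii), Theorem 15 applies as soon as $N\ge R^2(L/\varepsilon)^{2/\beta}$. If also $N\ge4\sqrt{\log_2(2m)}\,R(G/\varepsilon)^{1/\gamma}$, then (4) and (20) give $f_i(\bar x)\le2\varepsilon$ for all $i$. Each run, completed or not, takes $O(mN)$ calls and $O(mnN)$ operations. Summing over the powers of two gives (26). ■

For Lipschitz functions with Lipschitz gradients we have $\gamma=1$ and $\beta=2$, and (26) is of order $1/\varepsilon$. Differentiability is not needed, since (6) is a one-sided condition at a single point. We have not tried to reduce the constants, and we make no claim about practical performance.

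## 5 A lower bound

We adapt the classical construction of Nemirovski and Yudin [17], with local smoothing as in [7] and random directions as in [21]. Quasiconvexity allows the hard function to be scaled down arbitrarily, so its curvature costs nothing.

**Theorem 17** *Let $\beta\in(1,2]$ and $L,R,\varepsilon>0$. Put $\rho=(32\varepsilon/L)^{1/\beta}$, and suppose that $N=\lfloor R^2/(4\rho^2)\rfloor\ge1$. Let $n$ be sufficiently large in terms of these parameters. Consider any deterministic or randomized algorithm that makes at most $N-1$ full calls and then outputs a point.*

*Then there is a quasiconvex function $f$ on $\mathbb R^n$ that satisfies (5), is $(5\varepsilon/\rho)$-Lipschitz and vanishes at a point of $B(x^0,R)$, such that $f>2\varepsilon$ at the output with probability at least $1/2$.*

**Proof.** **Step 1: The function.** We may take $x^0=0$. Let $v^1,\dots,v^N$ be orthonormal, and put $\delta=\rho/N$ and $x^*=2\rho\sum_jv^j$. Then $\|x^*\|\le R$ and $\rho\le R/2$. For $1\le k\le N$ define

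$$g_k(x)=\max\Big\{2\|x\|-3R,\ \max_{j\le k}\big[(N+1-j)\delta-\langle v^j,x\rangle\big]\Big\},$$

$$\psi_k(x)=\min_y\Big\{g_k(y)+\frac{16}{\delta}\|y-x\|^2\Big\}.$$

The function $g_k$ is convex and $2$-Lipschitz. So its Moreau envelope $\psi_k$ is convex and $2$-Lipschitz and has a $(32/\delta)$-Lipschitz gradient. The minimum is attained in $B(x,\delta/16)$, and $g_k-\delta/16\le\psi_k\le g_k$. On $B(x^*,\rho)$ we have $\psi_N\le g_N\le0$.

Let $\varphi(\tau)=(\tau^+)^2/(1+(\tau^+)^2)$. For $\sigma>0$ put

$$b(x)=2\varepsilon\Big(1-\big[(1-\|x-x^*\|^2/\rho^2)^+\big]^2\Big),\qquad f=b+\sigma\,\varphi\circ\psi_N.$$

Then $f(x^*)=0$. The second summand vanishes on $B(x^*,\rho)$, and $b=2\varepsilon$ outside this ball. Hence $lev_f(a)$ is a ball or empty for $a<2\varepsilon$. For $a\ge2\varepsilon$ it is a level set of $\psi_N$ or all of $\mathbb R^n$. So $f$ is quasiconvex.

The gradient of $b$ is bounded by $4\varepsilon/\rho$ and is $(16\varepsilon/\rho^2)$-Lipschitz. Therefore

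$$\|\nabla b(x)-\nabla b(y)\|\le\frac{16\varepsilon}\rho\min\Big\{\frac{\|x-y\|}\rho,1\Big\}\le\frac L2\|x-y\|^{\beta-1}.$$

The gradient of $\varphi\circ\psi_N$ is bounded and Lipschitz, with constants that depend only on $\delta$. We can thus fix $\sigma>0$, independently of $n$ and of the $v^j$, so that $f$ satisfies (5) and is $(5\varepsilon/\rho)$-Lipschitz.

**Step 2: What one call reveals.** Call $x$ *$k$-blind* if $\|x\|\ge5R$, or if $|\langle v^j,x\rangle|\le\delta/4$ for all $j\ge k$. We claim that then $g_N=g_k\ge\delta/2$ on $B(x,\delta/8)$.

In the first case the radial term is at least $\|y\|+R$ at each point $y$ of this ball, and so dominates the other terms. In the second case the $k$th affine term is at least $(N-k)\delta+5\delta/8$ on the ball, while each later one is at most $(N-k)\delta+3\delta/8$. This proves the claim.

It follows that $\psi_N=\psi_k>0$ and $f=2\varepsilon+\sigma\varphi\circ\psi_k>2\varepsilon$ on $B(x,\delta/16)$. Also $\nabla f(x)\ne0$, because $x$ does not minimize the convex function $\psi_N$. So the unit star-subgradient is unique, and the answer to a full call at $x$ is determined by $v^1,\dots,v^k$.

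**Step 3: Random directions.** Choose the orthonormal system uniformly at random. We may assume that the algorithm makes exactly $N-1$ calls, and we regard its output as its $N$th point. Consider a simulated run in which the $k$th call is answered with the value, gradient and normalized gradient of $2\varepsilon+\sigma\varphi\circ\psi_k$. Fixed defaults are used wherever this answer, or the algorithm's next move, is undefined.

The $k$th point $\tilde x^k$ of this run depends only on the algorithm's randomness and on $v^1,\dots,v^{k-1}$. Given these, each $v^j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. The conditional mean of $\langle v^j,\tilde x^k\rangle^2$ is therefore at most $\|\tilde x^k\|^2/(n-N)$. By Markov's inequality, the probability that some $\tilde x^k$ is not $k$-blind is at most

$$\frac{400N^2R^2}{\delta^2(n-N)},$$

which is at most $1/2$ for large $n$.

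Outside this event, Step 2 and induction show that the true run on $f$ coincides with the simulated run, and that $f>2\varepsilon$ at the output. By averaging, some fixed orthonormal system has the required property. ■

Theorems 7 and 17 show that, for every $\beta\in(1,2]$, the dimension-free complexity of the smooth QFP is

$$\Theta\big((L/\varepsilon)^{2/\beta}R^2\big)$$

full calls, uniformly in $m\ge1$, once this quantity exceeds an absolute constant. For $m>1$ the lower bound follows by repeating $f$.

A single call gives no more information than a full call, and the Lipschitz constant $5\varepsilon/\rho$ tends to zero with $\varepsilon$. Hence, for $\gamma=1$ and fixed $m$, $G$, $L$, $R$ and $\beta\in(1,2]$, the order of (26) in $\varepsilon$ is also optimal among dimension-free bounds. We do not claim that its dependence on $m$ is optimal.

## References

[1] H.H. Bauschke and P.L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, *Mathematics of Operations Research*, **26** (2001), 248–264.

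[2] Y. Censor and A. Segal, Algorithms for the quasiconvex feasibility problem, *Journal of Computational and Applied Mathematics*, **185** (2006), 34–50.

[3] A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *Journal of Mathematical Imaging and Vision*, **40** (2011), 120–145.

[4] R.L. Dykstra, An algorithm for restricted least squares regression, *Journal of the American Statistical Association*, **78** (1983), 837–842.

[5] I.I. Eremin, On systems of inequalities with convex functions in the left sides, *American Mathematical Society Translations*, **88** (1970), 67–83.

[6] J.-L. Goffin, Z.-Q. Luo and Y. Ye, On the complexity of a column generation algorithm for convex or quasiconvex feasibility problems, in: *Large Scale Optimization: State of the Art*, Kluwer, Dordrecht, 1994, pp. 182–191.

[7] C. Guzmán and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, *Journal of Complexity*, **31** (2015), 1–14.

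[8] E. Hazan, K.Y. Levy and S. Shalev-Shwartz, Beyond convexity: Stochastic quasi-convex optimization, *Advances in Neural Information Processing Systems*, **28** (2015); arXiv:1507.02030.

[9] Y. Hu, G. Li, C.K.W. Yu and T.L. Yip, Quasi-convex feasibility problems: Subgradient methods and convergence rates, *European Journal of Operational Research*, **298** (2022), 45–58.

[10] K.C. Kiwiel, Convergence and efficiency of subgradient methods for quasiconvex minimization, *Mathematical Programming*, **90** (2001), 1–25.

[11] I.V. Konnov, *Combined Relaxation Methods for Variational Inequalities*, Springer, Berlin, 2001.

[12] I.V. Konnov, On convergence properties of a subgradient method, *Optimization Methods and Software*, **18** (2003), 53–62.

[13] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekonomika i Matematicheskie Metody*, **12** (1976), 747–756.

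[14] G. Lan, Gradient sliding for composite optimization, *Mathematical Programming*, **159** (2016), 201–235.

[15] Y.T. Lee, A. Sidford and S.C.-W. Wong, A faster cutting plane method and its implications for combinatorial and convex optimization, *Proceedings of FOCS*, 2015; arXiv:1508.04874.

[16] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM Journal on Optimization*, **15** (2004), 229–251.

[17] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[18] Yu. Nesterov, Minimization methods for nonsmooth convex and quasiconvex functions, *Matekon*, **29** (1984), 519–531.

[19] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[20] Yu. Nesterov, Primal subgradient methods with predefined step sizes, *Journal of Optimization Theory and Applications*, **203** (2024).

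[21] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, *Advances in Neural Information Processing Systems*, **29** (2016).
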